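# Necessary and Sufficient Conditions for Averaging in Distributed Statistical Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the losses for which averaging can match centralized estimation. A set of $N=mn$ i.i.d. samples is split among $m$ machines, and in each round only the sum of their messages is revealed. Messages have $N^{o(1)}$ bits but are otherwise arbitrary, and our statements hold up to factors $N^{o(1)}$. For any convex loss with bounded Lipschitz gradients and noise in every direction, one round attains accuracy $\delta\ge N^{-1/2}$ if and only if the sample gradients, restricted to any ball of radius $n^{-1/2}$, lie within $\delta$ of a space of dimension $N^{o(1)}$. An iterated form of this condition characterizes any fixed number of rounds, for scalar parameters and for regression. For a regression loss $\rho$, the condition reduces to smoothness: $n^{s-1}$ machines can be averaged in one round at the centralized rate if and only if $\rho'$ is Hölder of every order below $s$. This is a converse, loss by loss, to the guarantees of Zhang, Duchi and Wainwright. We also separate summation from general communication. With $m=n^\gamma$, Huber's location problem requires exactly $\lceil 1+\gamma\rceil$ rounds of summation, whereas a single median solves it.

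## 1 Introduction

When a data set is spread over many machines, the cheapest way to combine their work is to add it up. Sums are computed by the all-reduce operation of parallel computing, and they are what secure aggregation reveals (Bonawitz et al., 2017). The size of a sum hardly grows with the number of machines. It is therefore important to know which statistical problems can be solved with a few sums.

Zhang, Duchi and Wainwright (2013) gave sufficient conditions. With $m$ machines holding $n$ samples each, the average of the local empirical minimizers has mean-squared error $O(N^{-1}+n^{-2})$ when the loss has Lipschitz Hessians. A subsampling correction gives $O(N^{-1}+n^{-3})$ when it has Lipschitz third derivatives. Later methods reduce the second term by using more rounds (Shamir et al., 2014; Huang and Huo, 2015; Jordan et al., 2019; Fan et al., 2019). Zhang et al. also argued that smoothness is needed, by exhibiting a loss on which the average of the minimizers fails.

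Much less is known about necessity. That example, like the analyses of Shamir et al. (2014) and Rosenblatt and Nadler (2016), concerns a particular estimator. The lower bounds of Arjevani and Shamir (2015) use local objectives that do not arise from i.i.d. data. Bounds for i.i.d. data let the server read all $m$ messages of $B$ bits (Duchi et al., 2014). The closest of these is due to Salehkaleybar et al. (2021). They show that the best one-round error over all losses with Lipschitz gradients is $N^{-1/2}+n^{-1/2}(mB)^{-1/d}$, up to logarithmic and dimension-dependent factors. This does not decide whether a given loss can be averaged, and it shows no obstruction when $d\le2$.

We make three contributions. First, we define the *local rank* of a loss and prove that it governs averaging (Theorems 1 and 2). The lower bound allows arbitrary local computation, arbitrary post-processing, and any commutative and associative operation in place of addition. It applies to each loss separately.

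Second, we evaluate this condition for regression losses, for any fixed number of rounds (Theorem 3). The answer is a scalar recursion involving the approximation of $\rho'$ by band-limited functions. In particular, the orders of smoothness assumed by Zhang et al. are necessary for every such loss.

Third, we show that these limits come from summation itself. On a classical scalar problem, the number of rounds of summation grows like $\log N/\log n$. One round suffices if the server may take a median (Proposition 1).

The main new tool is a simulation of all $m$ machines by a few players, each of whom knows one component of the sampling distribution. Regrouping the terms of a sum is a familiar device for worst-case inputs (Feldman et al., 2010). Here every machine holds many samples from every component, so the machines cannot simply be divided among the players. We show that the law of a whole local data set is nearly a mixture of a few fixed laws, and we regroup the machines by mixture label. The other ingredients are credited where they are used.

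## 2 Background and problem set-up

We first describe the estimation problem, and then the class of protocols.

### 2.1 Risk minimization

Let $f(\theta;x)$ be a loss on $\mathbb R^d\times\mathcal X$, with gradient $g(\theta;x)=\nabla_\theta f(\theta;x)$. The following assumption is in force throughout.

**Assumption A (Regularity).** For each $x$, the function $f(\cdot;x)$ is convex, and $g(\cdot;x)$ is 1-Lipschitz with $\|g(\cdot;x)\|\le1$.

Given an unknown distribution $P$ and a known center $c\in\mathbb R^d$, we wish to estimate
$$\theta^*=\arg\min_\theta\Big\{\mathbb E_P f(\theta;X)+\tfrac12\|\theta-c\|^2\Big\}.$$
The gradient of this risk is $G(\theta)=\theta-c+\mathbb E_Pg(\theta;X)$. Hence $\|\theta^*-c\|\le1$. Since the risk is 1-strongly convex and 2-smooth,
$$\|\theta-\theta^*\|\le\|G(\theta)\|\le2\|\theta-\theta^*\|,\qquad \langle G(\theta),\theta-\theta^*\rangle\ge\tfrac12\|G(\theta)\|^2. \tag{1}$$

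The lower bound also requires that the gradient can be noisy in each direction.

**Assumption B (Noise).** For each coordinate vector $e_j$ and each sign, some $x$ has $g(\cdot;x)\equiv\pm e_j$.

In robust regression, such samples are gross outliers.

### 2.2 Averaging methods

Each of $m$ machines holds i.i.d. samples from $P$, and all have access to shared randomness. Let $\Gamma$ be a set of at most $2^B$ elements, with a commutative and associative operation $+$ and a zero.

**Averaging protocol with $R$ rounds and $B$ bits**

1. In round $r$, each machine computes an element of $\Gamma$ from its index, its data, the shared randomness and $S_1,\dots,S_{r-1}$.
2. The sum $S_r$ of these $m$ elements is announced.
3. After round $R$, the estimate $\hat\theta$ is computed from $S_1,\dots,S_R$ and the shared randomness.

After rounding, this class includes both averaging algorithms of Zhang et al., weighted averages, and averages of gradients and Hessians. It also includes modular sums, maxima and broadcasts by a single machine.

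Write $N=mn$. We define $\operatorname{cost}_R(f;m,n,\delta)$ as the least integer $\Lambda\ge1$ with the following property. For every $c$, some averaging protocol with $R$ rounds, $\Lambda$ bits and $\Lambda n$ samples per machine satisfies
$$\mathbb P\big(\|\hat\theta-\theta^*\|\le\Lambda\delta\big)\ge3/4\quad\text{for all }P.$$

Asymptotic statements refer to sequences of problems with $N\to\infty$, $d=N^{o(1)}$, $N^{-1/2}\le\delta\le1$ and $R$ fixed. We call accuracy $\delta$ *attainable in $R$ rounds* if $\operatorname{cost}_R=N^{o(1)}$. The *centralized rate* is $\delta=N^{-1/2}$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(\theta,r)$ for a closed ball, and TV for total variation distance. The constant $C$ may change from line to line. We use Auerbach's lemma: a finite-dimensional normed space has a basis of unit vectors in which every coordinate of a vector is at most its norm in absolute value.

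## 3 Theoretical results

We now state the condition on the loss, followed by the theorems and their consequences.

### 3.1 Rank conditions

Let $U\subset\mathbb R^d$ and $\tau:U\to(0,\infty]$. We say that $g$ *has rank $k$ on $U$ within $\tau$* if there are functions $\phi_1,\dots,\phi_k:U\to\mathbb R^d$ and coefficients $c_l(x)$ such that
$$\Big\|g(\theta;x)-\sum_{l=1}^kc_l(x)\phi_l(\theta)\Big\|\le\tau(\theta)\quad\text{for all }\theta\in U,\ x\in\mathcal X.$$

**Definition (Local rank).** For an integer $k\ge d$, set $\tau_0\equiv k\delta$. For $j\ge1$, set
$$r_j(\theta)=\sup\{r: g\text{ has rank }k\text{ on }\mathbb B(\theta,r)\text{ within }\tau_{j-1}\},\qquad \tau_j=k\sqrt n\,r_j. \tag{2}$$
Then $\operatorname{rank}_R(f;n,\delta)$ is the least such $k$ for which $\tau_R\ge1$ everywhere.

For $R=1$, this asks for rank $k$ within $k\delta$ on all balls of radius less than $1/(k\sqrt n)$. In general, $r_j$ is the precision to which the machines must know $\theta^*$ when $j$ rounds remain. A machine can estimate a residual of size $\tau$ to within $\tau/\sqrt n$ from its own data, which explains the second formula in (2).

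Two properties follow directly. Approximating $g$ by its value at the center of a ball gives $r_j,\tau_j\ge k\delta$. Since an approximation on a ball restricts to its sub-balls, $r_j$ is either identically infinite or finite and 1-Lipschitz.

**Example (Low rank without smoothness).** If $\mathcal X$ is finite, the local rank is at most $\max(d,|\mathcal X|)$, however irregular the Hessians are. The counterexample of Zhang et al. is of this kind. Its sample is a Bernoulli variable, and averaging that variable determines the empirical risk.

### 3.2 Bounds for general losses

Low local rank suggests the following procedure. Each machine starts from an approximate empirical minimizer $z_i$, and the steps are repeated for $j=R,\dots,1$.

**Low-rank averaging algorithm**

1. Using a shared random grid, each machine selects a cube that contains $z_i$ and has diameter at most $r_j(z_i)/2$.
2. The machines average the coefficients $c_l(x)$ of their samples on that cube.
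3. If $j\ge2$, each machine adds the mean of its own residuals to the averaged expansion, and moves $z_i$ to an approximate zero of the resulting gradient. If $j=1$, the estimate is computed from the averaged expansion alone.

Combining a pooled low-order term with a local remainder follows Shamir et al. (2014) and Jordan et al. (2019). Agreement through a random grid is standard; see Impagliazzo et al. (2022).

**Theorem 1.** *Let $N^{-1/2}\le\delta\le1$ and $k=\operatorname{rank}_R(f;n,\delta)$. For a numerical constant $C$,*
$$\operatorname{cost}_R(f;m,n,\delta)\le CR^2d^5k^2\log(2NRd).$$

Our main result is the converse: no averaging protocol does substantially better than this algorithm.

**Theorem 2.** *Let Assumption B hold, and suppose that $R=1$ or $d=1$. For every $\eta>0$, there is a constant $C=C(R,\eta)$ such that*
$$\operatorname{rank}_R(f;n,\delta)\le C\,m^\eta\,\big(d\cdot\operatorname{cost}_R(f;m,n,\delta)\big)^C .$$
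*When $R=1$, the factor $m^\eta$ may be replaced by $(\log 3m)^C$, with $C=C(d)$.*

Together, the two theorems give a characterization.

**Corollary 1.** *Under the conditions of Theorem 2, accuracy $\delta$ is attainable in $R$ rounds if and only if $\operatorname{rank}_R(f;n,\delta)=N^{o(1)}$.*

The local rank does not involve $m$. Thus additional machines lower the statistical error $N^{-1/2}$, but they do not relax the condition on the loss.

Salehkaleybar et al. (2021) observed, for their worst-case class, that locating the minimizer in one round is as hard as learning the gradient on an $n^{-1/2}$-neighborhood. Corollary 1 shows that for averaging, such a principle holds for each individual loss. It is similar in spirit to the characterization of non-interactive local privacy by matrix factorizations (Edmonds et al., 2020).

### 3.3 Bounds for regression

Consider the loss $\rho(\langle a,\theta\rangle-y)$, so that
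$$g(\theta;a,y)=a\,\psi(\langle a,\theta\rangle-y),\qquad \psi=\rho',\quad\|a\|\le1. \tag{3}$$
We normalize $\psi$ to be nondecreasing and 1-Lipschitz, with $\sup|\psi|=1$. We allow $y=\pm\infty$, so that Assumption B holds. This is only a convenience, since replacing an infinite response by a large one moves $\theta^*$ arbitrarily little.

Let $\mathcal E(h)$ be the distance in supremum norm from $\psi$ to the bounded functions with spectrum in $[-1/h,1/h]$, and let $\math cal E(0)=0$. Define
$$\epsilon_0(\nu)=1,\qquad \epsilon_{j}(\nu)=\mathcal E\big(\epsilon_{j-1}(\nu)/\sqrt\nu\big).$$

**Theorem 3.** *For every loss of the form (3), every fixed $R$ and every $d=N^{o(1)}$, the following are equivalent.*

- *(i) Accuracy $\delta$ is attainable in $R$ rounds.*
- *(ii) $\operatorname{rank}_R(f;n,\delta)=N^{o(1)}$.*
- *(iii) $\epsilon_R(\Lambda n)\le\Lambda\delta$ for some $1\le\Lambda=N^{o(1)}$.*

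The Jackson–Bernstein theorem states that, for non-integer $s>0$, we have $\mathcal E(h)=O(h^s)$ exactly when $\psi$ lies in the Hölder class $C^s(\mathbb R)$ (Timan, 1963). This gives the converse announced above.

**Corollary 2.** *Fix $\psi$ and $s>1$, and let $m=\lceil n^{s-1}\rceil$ with $n=1,2,\dots$. The centralized rate is attainable in one round if and only if $\psi\in C^{s'}(\mathbb R)$ for all $s'<s$.*

*Proof.* Condition (iii) reads $\mathcal E(n^{-1/2-o(1)})\le n^{-s/2+o(1)}$. As $\mathcal E$ is monotone, this is equivalent to $\mathcal E(h)\le h^{s-o(1)}$ as $h\to0$. ∎

The cases $s=2$ and $s=3$ correspond to the ranges $m\le N^{1/2}$ and $m\le N^{2/3}$ of Zhang et al. Their smoothness assumptions are therefore necessary, up to an arbitrarily small loss in the Hölder exponent.

For explicit examples, let $\rho_s(t)=\mathbb E|t-V|$, where $V$ is a sum of $s$ independent uniform variables on $[-1,1]$. Up to an additive constant, $\rho_1$ is Huber's loss.

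**Corollary 3.** *For the loss $\rho_s$, accuracy $\delta$ is attainable in $R$ rounds if and only if $\delta^2\ge n^{-(s+\dots+s^R)}N^{-o(1)}$. In particular, for Huber's loss and $m=\lceil n^\gamma\rceil$, the centralized rate takes exactly $\lceil1+\gamma\rceil$ rounds, even when $d=1$.*

*Proof.* It suffices to show that $\mathcal E(h)\asymp h^s$ for $h\le1$. The upper bound is Jackson's inequality, since $\psi^{(s-1)}$ is Lipschitz.

For the lower bound, note that $\psi(t-s)=-1+c_st_+^s$ for $t\le2$, with $c_s>0$. Take a Schwartz function $\varphi$ with spectrum in $\{1<|\zeta|<2\}$ and $\int u_+^s\varphi(u)\,du\ne0$. The functional $\psi\mapsto\int\psi(hu-s)\varphi(u)\,du$ has norm independent of $h$, and it vanishes on bounded functions with spectrum in $[-1/h,1/h]$. Its value at $\rho_s'$ has exact order $h^s$ as $h\to0$. ∎

### 3.4 Aggregation by a median

These lower bounds do not hold for a server that sees each message. For $d\le2$, this follows from the multi-resolution estimator of Salehkaleybar et al. (2021). For $d=1$, one number per machine is enough, by a randomized variant of the median aggregation studied by Minsker (2019).

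Let $G_i$ be the gradient of the regularized empirical risk on machine $i$, and set $w=4\sqrt{\log(2N)/n}$. Machine $i$ draws $u_i$ uniformly from $[-w,w]$. It sends the solution $\theta_i$ of $G_i(\theta_i)=u_i$, rounded to precision $1/N$. This takes $O(\log N)$ bits.

**Proposition 1.** *Let $d=1$ and $m\ge64$. With probability at least $0.97$, the median of the messages is within $17\sqrt{\log(2N)/N}$ of $\theta^*$.*

Together with Corollary 3, this shows that no fixed number of sums can replace one median.

## 4 Discussion

Averaging succeeds when the sample gradients are locally of low rank. Smoothness is one source of low rank, and for regression it is the only one.

Several questions remain open. For general losses with $d\ge2$ and $R\ge2$, we have proved only sufficiency. Balls may be too crude there, because a loss can be rough in different directions at different scales. Our bounds are not sharp when $d$ or $B$ is a power of $N$, or when $R$ grows. They are also worst-case over $P$, and a smooth noise density can make a rough loss easier. Finally, it would be useful to treat discontinuous gradients, as in quantile regression.

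## Appendix A. Proof of Theorem 1

Put $\bar r_j=\min(r_j,1)$. This function is 1-Lipschitz and at least $\delta$. Let $\beta=1/(120Rd^{3/2})$, and let $\mathcal N$ be a $(\beta\delta/10)$-net of $\mathbb B(c,1)$ with at most $(30/\beta\delta)^d$ points. Let $\theta^\circ\in\mathcal N$ be a point nearest to $\theta^*$.

Each machine has $\Lambda n$ samples. We show that when $j$ rounds remain, every $z_i$ lies in
$$U_j=\mathbb B\big(\theta^*,\beta\bar r_j(\theta^*)\big).$$
Note that $\theta^\circ\in U_j$.

**Agreement on a cube.** Draw shared uniform variables $u\in[0,1]$ and $v\in[0,1]^d$. Let $h(z)$ be the largest number in $2^{u+\mathbb Z}$ that does not exceed $\bar r_j(z)/(2\sqrt d)$. Let $Q_j(z)$ be the cell containing $z$ in the grid $h(z)(v+\mathbb Z^d)$. Then $g$ has rank $k$ on $Q_j(z)$ within $\tau_{j-1}$.

On $U_j$, the function $\log_2\bar r_j$ varies by at most $4\beta$. Hence $h$ is constant on $U_j$ except with probability $4\beta$. As $h(\theta^*)\ge\bar r_j(\theta^*)/(4\sqrt d)$, the grid then cuts $U_j$ with probability at most $8\beta d^{3/2}$. So with probability at least $0.9$, we have $Q_j(z)=Q_j(\theta^*)$ for all $j$ and all $z\in U_j$. The cubes $Q_j(\theta^*)$ do not depend on the data.

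**Messages.** Fix a rank-$k$ approximation on each set $\mathcal N\cap Q_j(z)$. Set it to zero wherever $\tau_{j-1}>1$. The approximants are then bounded by 2, and by Auerbach's lemma we may take $\|\phi_l\|\le1$ and $|c_l|\le2$.

Round the coefficients to multiples of $\delta/k$. This gives a function $\tilde g$ with
$$\|g-\tilde g\|\le2\min(\tau_{j-1},1),\qquad\|\tilde g\|\le3.$$
Only finitely many coefficient vectors and net points are involved, so $\tilde g$ can be chosen measurable in $x$.

The machines sum their coefficient vectors over all samples, using modular arithmetic with a modulus large enough to avoid overflow. Machine 1 also broadcasts $z_1$, which identifies the cube. This takes $Ck\log(2NRd\Lambda)$ bits.

Let $\hat G(\theta)$ be $\theta-c$ plus the pooled mean of $\tilde g(\theta;X)$. Let $\hat G_i$ be $\hat G$ plus the mean of $g-\tilde g$ on machine $i$. The new point $z_i$ minimizes $\|\hat G_i\|$ over the net points in the cube. The initial point $z_i$ minimizes the norm of the local empirical gradient over $\mathcal N$.

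**Error bounds.** Apply Hoeffding's inequality to each coordinate, with a union bound over machines, rounds and net points in the cubes $Q_j(\theta^*)$, and over all net points for the initial step. With probability at least $0.9$, each of these means is within $Hb/\sqrt\nu$ of its expectation. Here $\nu$ is the number of terms, $b$ bounds their norm, and $H^2=Cd^2\log(2NRd)$.

Take $\Lambda=\lceil(50Hk/\beta)^2\rceil$. For $j\ge2$,
$$\|\hat G_i(\theta)-G(\theta)\|\le\frac{3H}{\sqrt{\Lambda N}}+\frac{2Hk\,\bar r_{j-1}(\theta)}{\sqrt\Lambda}\le\frac{\beta}{10}\bar r_{j-1}(\theta).$$
Comparing $z_i$ with $\theta^\circ$ and using (1), we obtain
$$\|z_i-\theta^*\|\le\frac{\beta\delta}{5}+\frac\beta{10}\big(\bar r_{j-1}(\theta^\circ)+\bar r_{j-1}(z_i)\big).$$
Since $\bar r_{j-1}$ is 1-Lipschitz, this implies $z_i\in U_{j-1}$. The same computation places the initial points in $U_R$, because $\bar r_R\ge1/(k\sqrt n)$.

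In the last round, $\|\hat G-G\|\le3k\delta$. The minimizer of $\|\hat G\|$ is therefore within $7k\delta$ of $\theta^*$. The total failure probability is at most $0.2$. If the constant in $H$ is large enough, both $7k$ and the number of bits are at most $\Lambda$. ∎

## Appendix B. Proof of Theorem 2

We use four lemmas, which are proved in Appendix E. The first turns a failure of low rank into many independent gradient evaluations. Distances between functions on $\mathcal X$ are taken in supremum norm.

**Lemma 1.** *Let $2\le T\le k$ and $\inf_U\tau>0$, with $\tau$ finite. Suppose $g$ does not have rank $k$ on $U$ within $\tau$. Then there are $T$ pairs $(\theta_i,j_i)\in U\times[d]$ with the following property. For every space $V$ of bounded functions on $\mathcal X$, all but at most $\dim V$ of the pairs satisfy*
$$\operatorname{dist}\big(g_{j_i}(\theta_i;\cdot),V\big)\ge\frac{\tau(\theta_i)}{2T^2\sqrt d}.$$

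The second shows that a sample from a weakly perturbed distribution is nearly a mixture of a few fixed laws. For $w\in[-1,1]^p$, let $Q_w(i,\sigma)=(1+\sigma w_i)/(2p)$ on $[p]\times\{\pm1\}$.

**Lemma 2.** *Let $t,\nu\ge1$ be integers and $0<\varepsilon<1/10$. Put $J=\binom{p+t}{t}$ and $H=p\sqrt{2\log(2p/\varepsilon^2)}$. There is a list of at most $2J$ laws such that $Q_w^{\otimes\nu}$ is within TV distance $3\varepsilon$ of a mixture of them whenever*
$$\sqrt\nu\,\|w\|_\infty\le\frac{\varepsilon^{1/t}}{8JH}.$$

The remaining two concern players $0,\dots,R$, who write on a blackboard and have shared and private randomness. In a *sweep*, they speak once each, in the order $R,R-1,\dots,0$.

**Lemma 3.** *Let $P=\frac1{R+1}\sum_{\ell=0}^RP_\ell$, where player $\ell$ knows $P_\ell$. For each $\ell<R$, suppose that $P_\ell^{\otimes\nu}$ is within TV distance $\varepsilon'$ of a mixture from a public list of $L_\ell$ laws. Then any averaging protocol with $R$ rounds, $B$ bits and $\nu$ samples per machine can be simulated in $R$ sweeps, up to TV distance $Rm\varepsilon'$. In each sweep, player $\ell$ writes*
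$$B_\ell=B\prod_{j<\ell}L_j\lfloor1+L_j\log m\rfloor\quad\text{bits.} \tag{4}$$

For the last lemma, consider a tree of depth $R$ in which nodes at depth $\ell$ have $K_\ell$ children. Each internal node is labeled with one of its children, and each leaf with a sign. All labels are independent and uniform. Player $\ell$ knows the labels at depth $\ell$. Following the labels from the root leads to a leaf $\lambda$.

**Lemma 4.** *Suppose that player $\ell$ writes $B_\ell$ bits in each of $R$ sweeps. An observer who sees the blackboard, the shared randomness and all internal labels guesses the sign at $\lambda$ with probability at most $\frac12+\sum_{\ell=1}^R\sqrt{RB_\ell/K_{\ell-1}}$.*

We now embed this tree problem into the given loss. Guha and McGregor (2009) used an embedding of this kind for selection in data streams.

### B.1 Choice of parameters

Let $\Lambda=\operatorname{cost}_R$, and fix an integer $t\ge1$. Starting from $p_0=d$, define in turn
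$$L_\ell=2\binom{p_\ell+t}{t},\qquad K_\ell=100R^3B_{\ell+1},\qquad p_{\ell+1}=K_0\cdots K_\ell,$$
where $B_{\ell+1}$ is given by (4) with $B=\Lambda$. Let $M$ be the number of nodes in the tree, and let $T=2dM^2$.

Call a quantity *moderate* if it is at most $C(d\Lambda\log3m)^C$ with $C=C(R,t)$. All the parameters above are moderate.

Suppose that for some $k\ge T$, the recursion (2) has $\tau_R(\theta_\varnothing)<1$ at some point $\theta_\varnothing$. Then $r_1,\dots,r_R$ are finite. Put $\kappa=k/(4T^2\sqrt d)$. We derive a contradiction when $\kappa/m^{1/t}$ exceeds a suitable moderate quantity.

### B.2 A tree of points

Assign $\theta_\varnothing$ to the root. Given the point $\theta_v$ of a node $v$ at depth $\ell<R$, write $r_v=r_{R-\ell}(\theta_v)$. Lemma 1 applies on $\mathbb B(\theta_v,2r_v)$ with $\tau=\tau_{R-\ell-1}$. Give each child $v'$ a pair $(\theta_{v'},j_{v'})$, drawn independently and uniformly from the resulting list.

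For a non-root node $v$, let $V_v$ be the span of the functions $g_j(\theta_u;\cdot)$, over all $j$ and all nodes $u$ outside the subtree of $v$. This space has dimension at most $dM$, and it does not depend on the draw at $v$. Hence the distance bound of Lemma 1 fails at $v$ with probability at most $dM/T$. Since $dM^2/T<1$, we can fix an outcome in which it holds at every non-root node.

Choose a finite subset of $\mathcal X$ on which every function in $V_v+\mathbb Rg_{j_v}(\theta_v;\cdot)$ attains at least half of its norm. By duality on this subset, there is a signed measure $\mu_v$ of total variation norm 1 that annihilates $V_v$ and integrates $g_{j_v}(\theta_v;\cdot)$ to at least half its distance from $V_v$.

The function $\gamma_v(\theta)=\int g(\theta;x)\,d\mu_v(x)$ is 1-Lipschitz. It vanishes at the points of all nodes outside the subtree of $v$, and
$$\|\gamma_v(\theta_v)\|\ge\begin{cases}\kappa\sqrt n\,r_v&\text{if $v$ is internal},\\ \kappa\delta&\text{if $v$ is a leaf.}\end{cases} \tag{5}$$

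### B.3 The distributions

By Assumption B, there is a distribution $Z$ with $\int g\,dZ\equiv0$. Add multiples of $Z$ to the positive and negative parts of $\mu_v$, to obtain probability measures $P_v^\pm$. Then $\int g\,d(P_v^+-P_v^-)=\gamma_v$.

For $\ell\ge1$, let $I_\ell$ be the set of nodes at depth $\ell$. Let $I_0=[d]$, and for $j\in I_0$ let $P_j^\pm$ be point masses with gradients $\pm e_j$. Thus $\gamma_j\equiv2e_j$ and $|I_\ell|=p_\ell$.

Given weights $w_v\in[-1,1]$, define $P_\ell$ by drawing $(v,\sigma)$ from $Q_w$ on $I_\ell$ and then drawing $X\sim P_v^\sigma$. The mixture $P=\frac1{R+1}\sum_\ell P_\ell$ has risk gradient
$$G(\theta)=G_0(\theta)+\sum_{\ell=0}^R\alpha_\ell\sum_{v\in I_\ell}w_v\gamma_v(\theta),\qquad\alpha_\ell=\frac1{2(R+1)p_\ell}.$$
Here $G_0$ corresponds to zero weights. Choose $c$ so that $G_0(\theta_\varnothing)=0$, and let $\alpha=\min_\ell\alpha_\ell$.

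We translate labels into weights, working down from the root. Let $G^v$ be the risk gradient when the strict ancestors of $v$ point toward $v$ and all other weights are zero. We maintain the property $G^v(\theta_v)=0$. By (1), it gives $\|G^v(\theta_{v'})\|\le4r_v$ for each child $v'$.

- If the root points to $v'$, its $d$ weights are $-G_0(\theta_{v'})/(2\alpha_0)$.
- If another internal node $v$, at depth $\ell$, points to $v'$, set $w_v=-G^v(\theta_{v'})/(\alpha_\ell\gamma_v(\theta_{v'}))$. This case arises only when $R\ge2$, so $d=1$. For $\kappa\ge4$, inequality (5) gives $|\gamma_v(\theta_{v'})|\ge\kappa\sqrt n\,r_v/2$.
- The weight of a leaf is its sign.

In the first two cases, $G^{v'}(\theta_{v'})=0$. Since $r_\varnothing<1/(k\sqrt n)$, every weight at depth less than $R$ satisfies
$$|w_v|\le\frac8{\alpha\kappa\sqrt n}. \tag{6}$$
This is at most 1 for $\kappa\ge8/\alpha$, so the construction is valid. Moreover, $P_\ell$ depends only on the labels at depth $\ell$.

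### B.4 Completion of the proof

Nodes off the path to $\lambda$ contribute nothing to $G(\theta_\lambda)$. Therefore
$$G(\theta_\lambda)=w_\lambda\xi,\qquad\text{where }\xi=\alpha_R\gamma_\lambda(\theta_\lambda)\text{ and }\|\xi\|\ge\alpha\kappa\delta.$$
By (1), $w_\lambda\langle\xi,\theta_\lambda-\theta^*\rangle\ge\|\xi\|^2/2$. Suppose that $\alpha\kappa>2\Lambda$. Then every $\hat\theta$ within $\Lambda\delta$ of $\theta^*$ satisfies $w_\lambda=\operatorname{sign}\langle\xi,\theta_\lambda-\hat\theta\rangle$.

Now take $\nu=\Lambda n$ and $\varepsilon=1/(30Rm)$. By (6), the hypothesis of Lemma 2 holds at each depth $\ell<R$ once $\kappa/m^{1/t}$ exceeds a moderate quantity. The approximation passes from $Q_w^{\otimes\nu}$ to $P_\ell^{\otimes\nu}$, because the measures $P_v^\sigma$ are fixed.

By Lemma 3, the players can simulate the protocol up to TV distance $0.1$. The observer then finds the sign at $\lambda$ with probability at least $0.65$. Lemma 4 bounds this probability by $0.6$, a contradiction.

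It follows that $\operatorname{rank}_R\le Cm^{1/t}(d\Lambda\log3m)^C$. Taking $t=\lceil2/\eta\rceil$ proves the first claim. For $R=1$, take $t=\lceil\log30m\rceil$ instead. Then $\varepsilon^{1/t}\ge1/e$ and $L_0\le2(t+1)^d$, so all parameters are moderate with $C=C(d)$. ∎

## Appendix C. Proof of Theorem 3

The family (3) is invariant under translations of $\theta$. Hence the functions $r_j$ and $\tau_j$ are constant. Theorem 1 shows that (ii) implies (i).

**Proof that (iii) implies (ii).** Fix $\eta>0$, and let $q=\lceil1/\eta\rceil$. Choose a function $\phi$ with spectrum in $[-1/h,1/h]$ that is within $\mathcal E(h)+1/N$ of $\psi$. Bernstein's inequality gives $|\phi^{(q)}|\le3h^{-q}$. By Taylor expansion, $g$ has rank $(d+1)^q$ within $\mathcal E(h)+4/N$ on every ball of radius $N^{-\eta}h$.

Take $k=\lceil8\Lambda N^\eta(d+1)^q\rceil$, and write $\epsilon_i=\epsilon_i(\Lambda n)$. We claim that $\tau_j\ge2\epsilon_{R-j}$. For $j=0$, this follows from (iii).

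Suppose the claim holds for $j$. Since also $\tau_j\ge k\delta\ge8/N$, we have $\tau_j\ge\mathcal E(h)+4/N$ for $h=\epsilon_{R-j-1}/\sqrt{\Lambda n}$. Hence $r_{j+1}\ge N^{-\eta}h$, which gives the claim for $j+1$.

Thus $\tau_R\ge2$, and $\operatorname{rank}_R\le N^{\eta+o(1)}$ for every $\eta>0$.

**Proof that (i) implies (iii).** We need the following lemma, also proved in Appendix E.

**Lemma 5.** *Let $d=1$. Suppose the family (3) has rank $k$ on $[-r,r]$ within a constant $\tau$. For $0<h\le1$ and every integer $q\ge1$,*
$$\mathcal E(h)\le C_q\,k^2\big(\tau+(kh/r)^q\big)\log(2+1/\tau).$$

Restricting the covariates to multiples of $e_1$ shows that (i) also holds in dimension one. By Theorem 2, the local rank $k$ in dimension one is $N^{o(1)}$.

Fix $\eta>0$, and let $\bar r_j=\min(r_j,1)$. Apply Lemma 5 with $r=\bar r_j/2$ and $q=\lceil8/\eta\rceil$. Since $\tau_{j-1}\ge N^{-1/2}$, we obtain
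$$\mathcal E\big(N^{-\eta/4}\bar r_j\big)\le N^{o(1)}\tau_{j-1}. \tag{7}$$

Now write $\epsilon_i=\epsilon_i(nN^\eta)$. We claim that $\epsilon_i\le N^{o(1)}\tau_{R-i}$. For $i=0$, this holds because $\tau_R\ge1$. Suppose it holds for some $i<R$. Together with $\epsilon_i\le1$, it gives $\epsilon_i/\sqrt{nN^\eta}\le N^{-\eta/4}\bar r_{R-i}$ for large $N$. Then (7) gives the claim for $i+1$.

Therefore $\epsilon_R(nN^\eta)\le N^\eta\delta$ for large $N$. Letting $\eta\to0$ slowly enough yields (iii). ∎

## Appendix D. Proof of Proposition 1

Let $\theta_+$ solve $G(\theta_+)=4w/\sqrt m$, and note that this value is at most $w/2$. By (1), $\theta_+\le\theta^*+16\sqrt{\log(2N)/N}$.

Let $Y$ be $G_i(\theta_+)$ clipped to $[-w,w]$. Since $G_i$ is increasing,
$$\mathbb P(\theta_i\le\theta_+)=\mathbb P\big(u_i\le G_i(\theta_+)\big)=\frac12+\frac{\mathbb EY}{2w}.$$
By Hoeffding's inequality, clipping changes the mean by at most $4e^{-nw^2/8}\le w/\sqrt m$. The displayed probability is therefore at least $\frac12+\frac3{2\sqrt m}$.

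A second application of Hoeffding's inequality shows that the median exceeds $\theta_+$ with probability at most $e^{-9/2}$. The lower tail is symmetric, and rounding adds at most $1/N$. ∎

## Appendix E. Proofs of the lemmas

### E.1 Proof of Lemma 1

We use the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). Consider the bounded array
$$A\big((\theta,j),x\big)=\sqrt d\,g_j(\theta;x)/\tau(\theta).$$
By hypothesis, no array of rank at most $k$ is entrywise within 1 of $A$. Let $D_p$ be the supremum of the absolute values of its $p\times p$ minors. Then $D_{T-1},D_T>0$.

Choose a $(T-1)\times(T-1)$ submatrix $A_{IJ}$ with $|\det A_{IJ}|\ge D_{T-1}/\sqrt2$. By the Schur complement formula, the entries of $A-A_{\cdot J}A_{IJ}^{-1}A_{I\cdot}$ are at most $\sqrt2D_T/D_{T-1}$ in absolute value. Hence this ratio exceeds 1.

Next choose a $T\times T$ submatrix $A_0$ with $|\det A_0|\ge D_T/\sqrt2$. By Cramer's rule, the entries of $A_0^{-1}$ are less than 2 in absolute value. So $\|A_0^{-1}\|_{\rm op}<2T$.

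Suppose that more than $\dim V$ of the corresponding rows of $A$ were at distance less than $1/(2T^2)$ from $V$. Then a perturbation of operator norm at most $1/(2T)$ would make $A_0$ singular, which is impossible. ∎

### E.2 Proof of Lemma 2

Write the sample as $(i_l,\sigma_l)_{l\le\nu}$. Put $\omega=\varepsilon^{1/t}/(8JH)$ and $q=2\omega H$. The likelihood ratio with respect to $Q_0^{\otimes\nu}$ is $\prod_l(1+u_l)$, where $u_l=\sigma_lw_{i_l}$. Its second moment is at most $e^{\omega^2}\le4$.

Let $\Omega$ be the event that
$$\sum_{i\le p}\Big|\sum_{l:\,i_l=i}\sigma_l\Big|\le H\sqrt\nu.$$
Hoeffding's inequality gives $Q_0^{\otimes\nu}(\Omega^c)\le\varepsilon^2$. By the Cauchy–Schwarz inequality, $Q_w^{\otimes\nu}(\Omega^c)\le2\varepsilon$.

On $\Omega$, we have $|\sum_lu_l|\le q/2$ and $\sum_lu_l^2\le q^2/4$. Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, it follows that
$$\Big|\prod_l(1+\zeta u_l)\Big|\le e^{5/8}<2\qquad\text{for complex }|\zeta|\le1/q.$$
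By Cauchy's estimate, the part of the likelihood ratio of degree $j$ in $w$ is at most $2q^j$ in absolute value.

On $\Omega$, the ratio is therefore within $4q^{t+1}\le\varepsilon$ of $1+v$, where $v$ collects the degrees $1,\dots,t$. We have $|v|\le4q\le1/J$. Also, $v$ lies in a space of functions on $\Omega$ that has dimension less than $J$ and does not depend on $w$.

Take an Auerbach basis $(\phi_j)$ of this space for the supremum norm. The coordinates of $v$ have absolute values summing to at most 1. Hence $1+v$ is a convex combination of the nonnegative functions $1$ and $1\pm\phi_j$.

Multiply these functions by $\mathbf 1_\Omega Q_0^{\otimes\nu}$ and normalize, discarding any of mass zero. This gives the list. Some nonnegative combination of its members is within $L^1$ distance $3\varepsilon$ of $Q_w^{\otimes\nu}$. Normalizing that combination at most doubles the $L^1$ distance, so the TV distance is at most $3\varepsilon$. ∎

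### E.3 Proof of Lemma 3

Give each machine a batch of $\nu$ samples from each $P_\ell$. Shared randomness decides which batch supplies each of its $\nu$ actual samples. For $\ell<R$, replace the law of the batch by the approximating mixture. The total TV error is at most $Rm\varepsilon'$.

Each machine now has an independent *type* at each level $\ell<R$, namely its mixture component. Using shared randomness, draw a batch in advance for every machine, level and type. Player $R$ draws all the batches from $P_R$ privately.

**Assigning types in blocks.** Fix $\ell<R$, and write $L=L_\ell$. Put the machines in a public, uniformly random order, and cut this order into consecutive blocks. When $m'$ machines remain, the next block has size $\lceil m'/L\rceil$. Each block reduces $m'$ by a factor of at least $1-1/L$, so there are at most $\lfloor1+L\log m\rfloor$ blocks.

Player $\ell$ privately draws the multinomial vector of type counts. The player assigns each block in turn to a type with the largest remaining count, and subtracts the block size from that count. This is always possible, because the largest remaining count is at least $\lceil m'/L\rceil$.

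The counts are thus realized exactly. Since the order is uniform and independent of the counts, the resulting types are i.i.d. with the correct law. We do this independently at each level.

**One sweep.** Consider all tuples $(b_0,y_0,\dots,b_{R-1},y_{R-1})$, where $b_j$ is a block and $y_j$ a type at level $j$. For each tuple, player $R$ takes the machines in $b_0\cap\dots\cap b_{R-1}$. The player writes the sum of the messages that they would send in this round if their types were $y_0,\dots,y_{R-1}$. This is possible because the earlier values $S_r$ are on the blackboard.

Each subsequent player $\ell$ keeps the entries in which $y_\ell$ is the true type of $b_\ell$, sums over $b_\ell$, and writes the resulting smaller table. By commutativity and associativity, the single entry written by player 0 is $S_r$. The tables have the sizes stated in (4). ∎

### E.4 Proof of Lemma 4

The argument follows the round-by-round method of Nisan and Wigderson (1993); see Chakrabarti et al. (2016) for trees with many players.

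Fix the shared randomness. Given any initial segment of the blackboard, the players' inputs and private coins are independent. The conditional law of a player's input changes only when that player speaks.

Let $Y_\ell$ be the label of the path's node at depth $\ell$. Let $W_\ell$ consist of all labels at depths less than $\ell$, together with the blackboard just before player $\ell$ speaks in sweep $\ell+1$. For $\ell=R$, use the entire blackboard. Let $\varepsilon_\ell$ be the expected TV distance between the law of $Y_\ell$ given $W_\ell$ and the uniform law. Then $\varepsilon_0=0$, and the observer succeeds with probability at most $\frac12+\varepsilon_R$.

Fix $\ell\ge1$. Every message of player $\ell$ in $W_\ell$ already appears in $W_{\ell-1}$. Hence the labels at depth $\ell$ have the same conditional law $\pi$ given either one.

The variable $W_{\ell-1}$ determines the path's node at depth $\ell-1$. For each child $y$ of that node, let $\Delta(y)$ be the TV distance from uniform of the law of its label under $\pi$. Pinsker's inequality and the superadditivity of relative entropy with respect to a product measure give
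$$\mathbb E\sum_y\Delta(y)^2\le\tfrac12\,\mathbb E\,\mathrm{KL}(\pi\,\|\,\text{uniform})\le RB_\ell.$$
For the last step, the expected relative entropy is the mutual information between these labels and the blackboard. In the chain rule for that information, only player $\ell$'s messages contribute.

Consequently,
$$\varepsilon_\ell=\mathbb E\Delta(Y_{\ell-1})\le\varepsilon_{\ell-1}+\frac1{K_{\ell-1}}\mathbb E\sum_y\Delta(y)\le\varepsilon_{\ell-1}+\sqrt{RB_\ell/K_{\ell-1}}.$$
Summing over $\ell$ proves the lemma. ∎

### E.5 Proof of Lemma 5

We split $\psi$ into narrow frequency bands. Dilating one band produces $k+1$ functions with disjoint spectra, and low rank forces them to be small.

Let $K=10k$. Choose a smooth real function $\chi$, supported in $(-1,1)$, with $\sum_{i\in\mathbb Z}\chi(\cdot-i)=1$. Choose a smooth function $\tilde\chi$, supported in $(-2,2)$, that equals 1 on $[-1,1]$. Let $\varphi_i$ have Fourier transform $\chi(K\log(h\zeta)-i)$ for $\zeta>0$, and zero otherwise. Define $\tilde\varphi_i$ from $\tilde\chi$ in the same way.

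After translation and rescaling, these transforms are smooth and compactly supported, uniformly in $K$ and $i$. Hence, with $\sigma_i=Khe^{-i/K}$,
$$|\varphi_i(y)|+|\tilde\varphi_i(y)|\le C_q\,\sigma_i^{-1}(1+|y|/\sigma_i)^{-q-2}. \tag{8}$$

For $i\ge0$, put $\psi_i=\psi*\varphi_i$ and $A_i=\sup|\psi_i|$. Since $\psi$ is 1-Lipschitz and $\int\varphi_i=0$, we have $A_i\le C\sigma_i$. The function $\psi-2\operatorname{Re}\sum_{i\ge0}\psi_i$ is therefore bounded, and its spectrum lies in $[-1/h,1/h]$. Thus $\mathcal E(h)\le2\sum_{i\ge0}A_i$.

Fix $i\ge0$, and choose $t_0$ with $|\psi_i(t_0)|\ge A_i/2$. For $l=0,\dots,k$, set $a_l=e^{-4l/K}\in[1/2,1]$ and
$$u_l(\theta)=a_l\psi_i(a_l\theta+t_0)=\int g(\theta;a_l,y-t_0)\,\varphi_i(y)\,dy.$$
By the rank hypothesis and (8), on $[-r,r]$ all the functions $u_l$ are within $C\tau$ of a single complex space of dimension at most $k$. By the choice of spectra,
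$$(u_l*\tilde\varphi_{i-4l'})(0)=u_l(0)\,\mathbf 1\{l=l'\}.$$

Restricting these convolution integrals to $[-r,r]$ changes them by at most $C_q(kh/r)^q$, again by (8). The restricted integrals are functionals of norm at most $C$, and we extend them to all bounded functions by the Hahn–Banach theorem.

We conclude that a diagonal matrix of order $k+1$, with diagonal entries of modulus at least $A_i/4$, is entrywise within $C_q(\tau+(kh/r)^q)$ of a singular matrix. Hence
$$A_i\le X:=C_qk\big(\tau+(kh/r)^q\big).$$
Finally,
$$\sum_{i\ge0}\min\big(X,CKhe^{-i/K}\big)\le CKX\log(2+1/\tau),$$
which proves the lemma. ∎

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.
- A. Chakrabarti, G. Cormode and A. McGregor. Robust lower bounds for communication and stream computation. *Theory of Computing*, 2016.
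- J. Duchi, M. Jordan, M. Wainwright and Y. Zhang. Optimality guarantees for distributed statistical estimation. arXiv:1405.0782, 2014.
- A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
- J. Fan, Y. Guo and K. Wang. Communication-efficient accurate statistical estimation. arXiv:1906.04870, 2019.
- J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein and Z. Svitkina. On distributing symmetric streaming computations. *ACM Transactions on Algorithms*, 2010.
- S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* 280, 2001.
- S. Guha and A. McGregor. Stream order and order statistics: quantile estimation in random-order streams. *SIAM Journal on Computing*, 2009.
- C. Huang and X. Huo. A distributed one-step estimator. arXiv:1511.01443, 2015.
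- R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- M. Jordan, J. Lee and Y. Yang. Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 2019.
- S. Minsker. Distributed statistical estimation and rates of convergence in normal approximation. *Electronic Journal of Statistics*, 2019.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
- J. Rosenblatt and B. Nadler. On the optimality of averaging in distributed statistical learning. *Information and Inference*, 2016.
- S. Salehkaleybar, A. Sharifnassab and S. J. Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. *Journal of Machine Learning Research*, 2021.
- O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
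- A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.
- Y. Zhang, J. Duchi and M. Wainwright. Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research* 14, 2013.
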